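# Multiuser Channel Assignment With Frequency-Separation Costs: Minimax Regret up to Logarithmic Factors on Equally Spaced Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station assigns $s$ radios to distinct channels among $K$. Throughputs depend on both the radio and the channel, are fixed in advance by an adversary, and are observed only on the links in use. A radio that retunes pays a distance in a metric on the channels. Near-optimal policies for such costs are known for one radio. With several radios, a short move by one can force long moves by others. We show that if every radio can pass through all channels at total cost at most $\Lambda$, then regret $\tilde O(s\sqrt{KT}+s\Lambda^{1/3}T^{2/3})$ over $T$ slots is achievable. For equally spaced channels, let the cost be any nondecreasing subadditive function of frequency separation, with value $\lambda$ on adjacent channels. We prove that the minimax regret is then $\tilde\Theta(s\min\{T,\sqrt{KT}+(\lambda K)^{1/3}T^{2/3}\})$ for all $1\le s\le K$. For linear costs, this removes a factor $K^{1/3}$ from the switching term of batched policies. The main tool is a slowly moving Birkhoff–von Neumann decomposition, derived from Schrijver's permanent inequality. We do not show that the policy is computationally efficient.**

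***Index Terms*—Cognitive radio network, online permutation problem, semi-bandit feedback, movement costs, bipartite matching, minimax regret.**

## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) assigns licensed channels to cognitive radios (CRs) without knowing when the primary users will be active. Two physical effects shape this task. First, radios at different locations obtain different throughputs from the same channel, so the CBS has to learn a matching between radios and channels [3]. Second, retuning takes time, and the delay grows with the frequency separation [2].

Alipour-Fanid, Dabaghchian, Arora and Zeng [1] modeled CBS scheduling as a non-stochastic semi-bandit problem with switching costs, and gave a regret bound of $O(s(K\ln K)^{1/3}T^{2/3})$. Their model omits both effects. In [1, Sec. VI] they pose the problem that includes both: the online permutation problem with switching costs that depend on frequency separation. This paper addresses that problem.

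A single radio benefits considerably from the geometry of the band. With linear costs, the factor $K^{1/3}$ disappears from its regret, because it can explore by frequent short moves and rare long ones [4], [5]. It is not clear that several radios can do the same. A nearby channel may be occupied by a radio whose only other good channel is far away, and that channel may be occupied in turn. When $s=K$, no channel is ever free. Nor can conflicts be ignored, since placing a constant fraction of the radios on poor channels causes linear regret.

We prove that these conflicts cost only logarithmic factors. Our contributions are the following.

- **A slowly moving decomposition (Theorem 1).** Any fractional assignment with positive entries can be realized exactly by a random sequence of collision-free assignments. Up to logarithmic factors, the sequence moves no more than one pass through the band per radio, and its estimates have the variance bound of $s$ radios that scan the band independently.
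- **A regret bound for every metric (Theorem 2).** Against throughputs fixed in advance, the resulting policy has regret $\tilde O(s\sqrt{KT}+s\Lambda^{1/3}T^{2/3})$, where $\Lambda\le T$ bounds the cost of one pass. Different radios may have different metrics.
- **Optimality on equally spaced channels (Theorem 3 and Corollary 1).** For nondecreasing subadditive separation costs, we determine the minimax regret up to logarithmic factors for all $s\le K$ and all $T$. It depends on the cost function only through the cost of moving to an adjacent channel. Per radio, it has the same order as for a radio that has the band to itself.

Section II reviews earlier work, and Section III defines the model. Section IV gives the policy and the main results, which Section V compares with batching. Sections VI and VII discuss open questions and conclude. The proofs are in the Appendix.

## II. Related Work and Background

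### A. Channel Assignment and the Online Permutation Problem

Scheduling with separation-dependent delays has been studied as an optimization problem with known parameters [2]. Gai, Krishnamachari and Jain [3] learn a radio–channel matching under stochastic rewards. In the non-stochastic setting, Helmbold and Warmuth [10] learn permutations from full feedback. Kale, Reyzin and Schapire [11] obtain regret $\tilde O(s\sqrt{KT})$ from semi-bandit feedback; see also [12]. These learning algorithms do not account for switching costs.

### B. Bandits With Switching and Movement Costs

*1) Uniform Costs:* For one radio and unit costs, batching gives regret $\tilde O(K^{1/3}T^{2/3})$ [6]. Dekel, Ding, Koren and Peres [7] proved a lower bound that matches it up to logarithms, and Gan [8] determined the logarithmic factor. Selecting several arms under uniform switching costs is studied in [1] and by Dong and Tan [9].

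*2) Metric Costs:* The closest results are those of Koren, Livni and Mansour [4], [5]. For one radio, they show that the minimax regret is $\tilde\Theta(\sqrt{KT}+\mathcal C^{1/3}T^{2/3})$. Here $\mathcal C$ is a covering complexity of the metric, which is constant for the unit interval. Applying their theorem with one arm per assignment gives a bound that grows exponentially with $s$. We know of no earlier bound for the permutation problem that exploits the metric and is polynomial in $s$.

### C. Tools Taken From Earlier Work

Resampling along a tree, with short moves more frequent than long ones, is the idea of [4], [5]. Our entropy bound starts from the permanent inequality of Schrijver [13], in the form given by Gurvits [14]. The step that freezes overly predictable links adapts the density-restoring partitions of Göös, Pitassi and Watson [15]. We also use dependent rounding along cycles [16]. The lower bound applies the multi-scale random walk of [7] separately to each radio; independent copies of this walk also appear in [9].

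## III. System Model and Problem Formulation

### A. System Model

There are $K\ge2$ channels and $s$ radios, with $1\le s\le K$.

- *Assignments:* A *link* is a pair $e=(i,j)$ of a radio and a channel. An *assignment* $M$ gives each radio $i$ a different channel $M(i)$. We identify $M$ with its set of $s$ links.
- *Throughput:* Link $e$ offers throughput $x_e(t)\in[0,1]$ in slot $t$. These numbers are arbitrary, unknown to the CBS, and fixed before the first slot.
- *Feedback:* After using $M_t$, the CBS observes $x_e(t)$ for $e\in M_t$.
- *Switching cost:* Radio $i$ pays $d_i(j,j')$ to move from $j$ to $j'$, where $d_i$ is a known metric. Zero distances are allowed. We write $d(M,M')=\sum_i d_i(M(i),M'(i))$.

Let $\Lambda$ be a number such that each radio has an ordering of the channels whose consecutive distances sum to at most $\Lambda$. By the triangle inequality, $d_i\le\Lambda$. Scaling the cumulative distances along these orderings gives positions $p_{ij}\in[0,1/2]$ with

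$$d_i(j,j')\le 2\Lambda\,|p_{ij}-p_{ij'}|. \tag{1}$$

We speak of *separation costs on equally spaced channels* when $d_i(j,j')=f(|j-j'|)$ for every $i$, where $f$ is nondecreasing and subadditive and $f(0)=0$. In this case we put $\lambda=f(1)$, and we may take $\Lambda=(K-1)\lambda$.

### B. Problem Formulation

The regret of a policy against the best fixed assignment is

$$R(T)=\max_M\sum_{t=1}^T\sum_{e\in M}x_e(t)-\mathbb E\left[\sum_{t=1}^T\sum_{e\in M_t}x_e(t)-\sum_{t=2}^T d(M_{t-1},M_t)\right]. \tag{2}$$

The minimax regret $R^*(T)$ is the infimum over policies of the supremum of $R(T)$ over throughput sequences. The symbols $\tilde O$ and $\tilde\Theta$ hide a fixed power of $\log(2KT)$.

Let $\mathcal Q$ be the set of *fractional assignments*: nonnegative $s\times K$ matrices whose rows sum to one and whose columns sum to at most one.

## IV. Online Multiuser Assignment Policy

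We first show how to realize one fractional assignment with little movement. We then learn the fractional assignment block by block, and finally give a lower bound.

### A. Sweeping a Fractional Assignment

A *sweep* of length $N$ is a random sequence of assignments $M_1,\dots,M_N$ with sets of *marked* links $G_t\subseteq M_t$, such that all pairs $(M_t,G_t)$ have the same distribution. Only marked observations will be used for estimation. We write

$$g_e=\Pr(e\in G_t),\qquad N_e=|\{t:e\in G_t\}|.$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $q\in\mathcal Q$ have all entries at least $\mu>0$, let $N$ be a power of two, and put $\ell=\log_2(8N/\mu)$. Then there is a sweep of length $N$, with every $g_e>0$, such that*

*(a) $\Pr(e\in M_t)=q_e$ for all $e$ and $t$;*

*(b) $\mathbb E\sum_{t=2}^N d(M_{t-1},M_t)\le \ell^c\,s\Lambda$;*

*(c) $\displaystyle\sum_e q_e\,\mathbb E\Big[\Big(\frac{N_e}{Ng_e}\Big)^2\Big]\le \ell^c\Big(s+\frac{sK}{N}\Big)$.*

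The proof is in Appendix A.

Two simple sweeps show what the theorem achieves. Holding one random assignment costs no movement, but with every used link marked, the sum in (c) equals $sK$. Independent resampling satisfies (c), but its movement can be of order $Ns\Lambda$. Theorem 1 controls both quantities at once.

In general, a cheap sweep cannot visit every link of positive weight. Place $m$ "door" channels at one end of the band, and $m$ "home" channels and one spare channel at the other. Each of $m$ guest radios has weight $1-1/m$ on its own home and $1/m^2$ on every door. Each of $m$ keeper radios has weight $1-1/m$ on its own door and $1/m$ on the spare. An assignment that uses only these links contains at most one guest–door link. Passing from one such link to another makes some radio cross the band, so visiting them all costs $\Omega(s^2\Lambda)$.

The proof therefore uses entropy. The permanent inequality provides a random assignment of high entropy. We reveal it from coarse to fine, so that two assignments with the same description at a fine scale are close. Whenever a link becomes too predictable, we reveal it and leave it unmarked. An entropy count shows that a sufficient share of the links survives all scales.

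### B. Scheduling With Metric Switching Costs

Suppose that $\Lambda\le T$. Let $N$ be the largest power of two not exceeding $\max\{1,\Lambda^{2/3}T^{1/3}\}$, and put $\mu=1/(KT)$. Let $\mathcal Q_\mu$ consist of the members of $\mathcal Q$ whose entries are all at least $\mu$.

---

**Algorithm 1** CBS Assignment by Sweeps

**Parameter:** $\eta=\sqrt{\ln K/(\ell^c\,T(N+K))}$.

**Initialization:** $q_e=1/K$ for every link $e$.

For each block of $N$ slots:

1. Draw a sweep for $q$ from Theorem 1.
2. Play its assignments in order, one per slot, stopping at slot $T$.
3. For every link, set $\hat L_e=g_e^{-1}\sum_t(1-x_e(t))\,\mathbb 1\{e\in G_t\}$, where $t$ ranges over the block.
4. Replace $q$ by the minimizer over $q^+\in\mathcal Q_\mu$ of $\eta\sum_e q^+_e\hat L_e+\sum_e q^+_e\ln(q^+_e/q_e)$.

---

**Theorem 2.** *For all $1\le s\le K$, all metrics $d_1,\dots,d_s$ with $\Lambda\le T$, and every throughput sequence fixed in advance, Algorithm 1 satisfies*

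$$R(T)=\tilde O\big(s\sqrt{KT}+s\Lambda^{1/3}T^{2/3}\big).$$

The proof is in Appendix B. A policy that never switches has regret at most $sT$, so it satisfies the same bound when $\Lambda>T$.

### C. Lower Bound and Minimax Regret

**Theorem 3.** *Suppose that some $K'\ge2$ channels are at pairwise distance at least $\lambda\ge0$ in every $d_i$. Then, for an absolute constant $c'>0$,*

$$R^*(T)\ge\frac{c'\min\{s,K'\}}{\log_2(2T)}\,\min\big\{T,\ \sqrt{K'T}+(\lambda K')^{1/3}T^{2/3}\big\}.$$

The proof is in Appendix C.

**Corollary 1.** *For separation costs on equally spaced channels, all $1\le s\le K$ and all $T\ge1$,*

$$R^*(T)=\tilde\Theta\Big(s\min\big\{T,\ \sqrt{KT}+(\lambda K)^{1/3}T^{2/3}\big\}\Big).$$

*Proof:* For the upper bound, use either Theorem 2 with $\Lambda=(K-1)\lambda$ or the policy that never switches. For the lower bound, use Theorem 3 with $K'=K$. ∎

Up to logarithmic factors, the network therefore learns as fast as if every switch cost only as much as a switch to an adjacent channel. This holds even when all channels are occupied.

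## V. Performance Comparison

Our comparison is analytical. The natural baseline applies batching [6] to the semi-bandit algorithm of [11]. With batches of length $B$ and largest switching cost $D$, its regret is $\tilde O(s\sqrt{KTB}+sDT/B)$. The best choice of $B$ gives $\tilde O(s\sqrt{KT}+s(DK)^{1/3}T^{2/3})$. Table I lists the second term of each bound.

**TABLE I. Switching term on equally spaced channels, for $T\ge K$, up to logarithmic factors**

| Cost of moving $k\ge1$ channels | Batching bound | Algorithm 1 and lower bound |
|---|---|---|
| $k/K$ | $sK^{1/3}T^{2/3}$ | $sT^{2/3}$ |
| $a+k/K$, with $0\le a\le1$ | $sK^{1/3}T^{2/3}$ | $s(1+aK)^{1/3}T^{2/3}$ |
| $(k/K)^\alpha$, with $0<\alpha\le1$ | $sK^{1/3}T^{2/3}$ | $sK^{(1-\alpha)/3}T^{2/3}$ |
| $1$ | $sK^{1/3}T^{2/3}$ | $sK^{1/3}T^{2/3}$ |

In the first row, the term $s\sqrt{KT}$ dominates for all $T\le K^3$. Over this range, linear retuning costs do not change the order of the minimax regret, apart from logarithmic factors.

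## VI. Discussion on Future Work

- The sweep is a finite construction, but it uses conditional probabilities of a maximum-entropy distribution on matchings. We have no polynomial-time implementation. The constants and the logarithmic exponent from our proof are also large.
- Theorem 2 holds for every metric, but we do not claim that it is tight for every metric. For example, our bounds can differ when a few isolated channels account for most of $\Lambda$.
- The lower bound uses throughputs that differ between radios. Theorem 2 also applies when all radios see the same throughputs, as in [1], but we make no optimality claim for that special case.

## VII. Conclusion

We studied the online permutation problem with frequency-dependent switching costs, posed in [1]. For arbitrary metrics and throughputs fixed in advance, we bounded the regret in terms of the cost of one pass through the channels. For separation costs on equally spaced channels, the bound is minimax optimal up to logarithmic factors, for every $s\le K$ and every horizon.

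## Appendix

### A. Proof of Theorem 1

Since $\mu\le1/K$, we have $\ell\ge\log_2(8KN)\ge4$. Entropy, denoted by $H$, is measured in nats. Put

$$\varphi(y)=-y\ln y,\qquad \beta(y)=\varphi(y)-\varphi(1-y).$$

Then $\beta(1-y)=-\beta(y)$. On $[0,1/2]$ the function $\beta$ is concave and vanishes at both ends, so it is nonnegative there. The inequalities $\varphi(1-y)\le y$ and $y\ln(\gamma/y)\le\gamma-y$ bound the entropy of an event of probability $y$:

$$\varphi(y)+\varphi(1-y)\le y\ln(1/\gamma)+\gamma\qquad\text{for every }\gamma>0. \tag{3}$$

**Reduction to perfect matchings.** The *load* of a set of channels is the total weight of its links. Start with single channels, and merge two groups whenever their combined load is at most one. At the end, any two groups have combined load above one. Hence the number $n$ of groups satisfies $s\le n\le2s$.

Form a bipartite multigraph with the radios on the left, the groups on the right, and one edge of weight $q_e$ for each link. If $n>s$, add $n-s$ dummy radios, which move for free. Join each of them to each group by an edge of weight $(1-\text{load})/(n-s)$. The weights, still denoted by $q$, now sum to one at every vertex. The links in any perfect matching form an assignment.

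**Lemma 1.** *Let $y$ be nonnegative edge weights on a bipartite multigraph that sum to one at every vertex. There is a random perfect matching with edge marginals $y$ and entropy at least $\sum_e\beta(y_e)$.*

*Proof:* For a simple graph, the Schrijver–Gurvits inequality [13], [14] states that

$$\ln\operatorname{per}W\ge\sum_e y_e\ln W_e+\sum_e\beta(y_e)$$

for every doubly stochastic $y$ and every nonnegative matrix $W$ with the same support. By convex duality, the largest entropy of a perfect matching with marginals $y$ is the infimum of $\ln\operatorname{per}W-\sum_e y_e\ln W_e$ over such $W$. This proves the claim for simple graphs.

For a multigraph, merge each class of parallel edges, draw a matching, and then choose within each selected class in proportion to weight. A class of total weight $Y$ adds entropy $\sum_e\varphi(y_e)-\varphi(Y)$. Moreover, $\varphi(1-Y)\le\sum_e\varphi(1-y_e)$, because $y\mapsto\varphi(1-y)$ is concave and vanishes at zero. The claim follows. ∎

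The next lemma is the core of the proof.

**Lemma 2.** *There are absolute constants $c_1,c_2\ge1$ such that the following holds. Let $U$ be a nonempty set of links with $q_e\le1/2$, and let $V=\sum_{e\in U}q_e$. There is a sweep that satisfies (a), marks only links in $U$, has expected movement at most $16\ell^2s\Lambda$, and obeys*

$$\mathbb E|G_t|\ge\frac{V}{c_1\ell},\qquad \sum_{e\in U}\frac{\mathbb E[(N_e/N)^2]}{q_e}\le\frac{sK}{N}+\ell^{c_2}s. \tag{4}$$

*Proof:*

**Step 1: A random matching.** Suppose the edges outside $U$ of positive weight contain a cycle, possibly of length two. Shift weight alternately up and down along it until some edge vanishes, choosing between the two directions so that the mean change is zero. Repeat until no such cycle remains. This gives random weights $q'$ that sum to one at every vertex, with $\mathbb Eq'=q$ and $q'=q$ on $U$. The positive edges outside $U$ form a forest $F$ on the $2n$ vertices.

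Draw a perfect matching $M_0$ with marginals $q'$. Put $y=(q'+\mathbb 1_{M_0})/2$, and draw $M$ from Lemma 1 with marginals $y$. The unconditional marginals of $M$ are $q$. Write $X=(q',M_0)$ and $V_0=|M_0\cap U|$, so that $\mathbb EV_0=V$.

**Step 2: Segments, hubs and items.** Fix $X$. Contract the edges of $F\cap M_0$ to obtain a forest $\bar F$ with at most $2n$ *nodes*. Each node is either a contracted edge or an endpoint of an edge of $M_0\cap U$. Call the $2V_0$ nodes of the second kind *special*.

In each tree of $\bar F$, select a node whose removal leaves components of at most half the size, and recurse on those components. Let $C_h$ be the subtree in which node $h$ is selected. Each node belongs to at most $\log_2(2n)+1\le\ell$ of these subtrees. The *hub* of a path in $\bar F$ is its first selected node $h$. The path lies in $C_h$.

Let $b_h$ be the least power of two that is at least $2|C_h|$. First-visit times in a depth-first walk give the nodes of $C_h$ distinct integer positions in $[0,b_h)$. The tree distance between two nodes is at most the difference of their positions.

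The symmetric difference $M\triangle M_0$ is a union of disjoint cycles. Orient the edges of $M$ from left to right, and those of $M_0$ from right to left. Every cycle meets $U$, because $F$ is a forest. Deleting the edges of $U$ therefore leaves directed paths, possibly single vertices. We call their images in $\bar F$ *segments*. A contracted edge lies on a cycle whenever one of its endpoints does. Thus segments are node-disjoint, and their hubs are distinct.

An *item* is a triple $(e,h,h')$, where $e\in U\cap(M\triangle M_0)$, and $h$ and $h'$ are the hubs of the segments that precede and follow $e$. The item is *old* if $e\in M_0$, and *new* otherwise. We use three facts.

- Given $X$, each link has at most $\ell^2$ possible items.
- Given $X$, the set $M\cap U$ determines $M$, because a forest has at most one perfect matching on a given vertex set.
- There are as many segments as items. The expected numbers of old and of new items both equal $\frac12\sum_{e\in U}q_e(1-q_e)$, which lies in $[V/4,V/2]$.

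Let $\rho$ be the least power of two that is at least $n\ell/V$. Then $\rho\ge1$ and $\rho V\le4s\ell$. Define

$$\gamma_h=\min\Big\{1,\ \frac{b_h}{\rho}+\frac{\mathbb 1\{C_h\text{ contains a special node}\}}{\ell}\Big\}.$$

Since $\sum_hb_h\le4\sum_h|C_h|\le8n\ell$, we have

$$\sum_h b_h/\rho\le8V,\qquad\sum_h\gamma_h\le8V+2V_0. \tag{5}$$

**Step 3: A lower bound on the entropy.** Keep $X$ fixed. For a node or edge $a$ of $\bar F$, let $z_a$ be the probability that $a$ lies on a segment. By the definition of $y$, every $z_a$ is at most $1/2$. Put

$$\Phi(z)=\sum_{\text{nodes }a}\beta(z_a)-\sum_{\text{edges }a}\beta(z_a).$$

A contracted edge has $y_e=1-z_e$, any other edge of $F$ has $y_e=z_e$, and special nodes contribute nonnegative terms to $\Phi$. Hence $\sum_{e\in F}\beta(y_e)\ge-\Phi(z)$.

Write $z=\sum_hz^h$, where $z^h$ counts only segments with hub $h$. Let $\delta_h$ be the probability that there is such a segment. Root the tree containing $h$ at $h$. Any other node lies on this segment exactly when its parent edge does. Therefore $\Phi(z^h)=\beta(\delta_h)$.

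By concavity, the defect $\sum_h\beta(z_a^h)-\beta(\sum_hz_a^h)$ is nonnegative and is nondecreasing in each $z_a^h$. Thus the defect of an edge is at most that of either endpoint. The edges of a forest can be assigned to distinct endpoints, so $\Phi(z)\le\sum_h\Phi(z^h)$. Together with (3), this gives

$$\sum_{e\in F}\beta(y_e)\ge-\sum_h\beta(\delta_h)\ge-\sum_h\big(\delta_h\ln(1/\gamma_h)+\gamma_h\big). \tag{6}$$

Split the charge $\ln(1/\gamma_h)$ of each segment equally between the items at its two ends. Both segments adjacent to an old item contain a special node, so an old item is charged at most $\ln\ell$.

For $e\in U\setminus M_0$ we have $y_e=q_e/2$, and hence $\beta(y_e)\ge y_e\ln(1/q_e)-y_e$. For $e\in U\cap M_0$ we have $\beta(y_e)\ge-1$. Now apply Lemma 1, use (5) and (6), and average over $X$. The result is

$$H(M\mid X)\ge\mathbb E\sum_{\text{new }(e,h,h')}\ln\frac{\sqrt{\gamma_h\gamma_{h'}}}{q_e}-O(V\ln\ell). \tag{7}$$

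**Step 4: Revealing the matching.** Give each segment two coordinates in $[0,b_h)$, where $h$ is its hub. Its *start* is the position in $C_h$ of its first node. Its *end* is the position of its last node plus $p_e$, where $e$ is the link that follows it. An item determines the end of the preceding segment and the start of the following one.

Let $\nu=\log_2N$, and put $r_k=\rho2^{-k}$ for $0\le k\le\nu$. The description $Y_k$ lists all old items. For each segment whose hub satisfies $b_h\ge r_k$, it also lists

$$\big(h,\ \lfloor\text{start}/r_k\rfloor,\ \lfloor\text{end}/r_k\rfloor\big).$$

Let $A\ge1$ be a number to be chosen below. Give each possible new item the threshold $w_k(e,h,h')=Aq_e\,u_k(h)\,v_k(h')$, where

$$\big(u_k(h),v_k(h)\big)=\begin{cases}\big(\gamma_h^{-1/2},\ \gamma_h^{-1/2}\big),& b_h<r_k,\\[2pt] \big(\rho/r_k,\ \rho/\max\{r_k,1\}\big),& b_h\ge r_k.\end{cases}$$

Both factors equal $\gamma_h^{-1/2}$ at level zero, because $b_h\ge\rho$ implies $\gamma_h=1$. At a level $k\ge1$ they change as follows.

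- If $b_h<r_k$, neither factor changes.
- If $b_h=r_k$, each grows by a factor of at least $\gamma_h^{-1/2}$, because $\gamma_h\ge b_h/\rho$.
- If $b_h>r_k$, then $u$ doubles. The factor $v$ doubles if $r_k\ge1$ and is unchanged otherwise.

If $r_k\ge1$, each factor is at most $\rho/\sqrt{r_k}$, since $\gamma_h\ge1/\rho$. If $r_k<1$, every hub satisfies $b_h\ge r_k$. In both cases,

$$w_k(e,h,h')\le Aq_e\rho^2/r_k=Aq_e\rho\,2^k. \tag{8}$$

An observer who knows $X$ now learns about $M$ at levels $k=0,\dots,\nu$. At level $k$ the observer is first told $Y_k$. Then, as long as some possible new item has not been queried and has current conditional probability greater than $w_k$, the observer asks whether the first such item is present. An item found to be present is *frozen*.

Let $Z_k$ be everything known after level $k$, including $X$. Let $G$ consist of the links of the new items that are never frozen. A queried item cannot contribute to $G$. By the stopping rule and (8),

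$$\Pr(e\in G\mid Z_k)\le\ell^2Aq_e\rho\,2^k. \tag{9}$$

**Step 5: Many items are never frozen.** We bound $H(M\mid X)$ from above by the chain rule. There are four contributions.

*(i) The first description.* Counting the possible values of $Y_0$, and using $\ln(1+a^2)\le a$ for $a\ge0$ together with (5),

$$H(Y_0\mid X)\le\mathbb E\Big[V_0\ln(1+\ell^2)+\sum_{h:\,b_h\ge\rho}\ln\big(1+(b_h/\rho)^2\big)\Big]=O(V\ln\ell).$$

*(ii) Later descriptions.* To obtain $Y_k$ from $Y_{k-1}$, the observer needs one more bit of the end of each listed segment. If $r_k\ge1$, it also needs one more bit of the start. Such a bit is already known when the adjacent item is old or frozen. Otherwise its entropy is at most $\ln2$, and the corresponding factor of the adjacent item doubles.

The observer must also learn which nodes $h$ with $b_h=r_k$ are hubs of segments. For these segments both rounded coordinates are zero. If $h$ occurs in an old or frozen item, the answer is already known. Otherwise, by (3), the answer has entropy at most $\pi\ln(1/\gamma_h)+\gamma_h$, where $\pi$ is the conditional probability that $h$ is a hub. When it is a hub, both ends of its segment meet new, unfrozen items, and the two corresponding factors together grow by at least $1/\gamma_h$.

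No factor ever decreases, so

$$H(Y_k\mid Z_{k-1})\le\mathbb E\sum_{\substack{\text{new items not}\\ \text{frozen before level }k}}\ln\frac{w_k}{w_{k-1}}+\mathbb E\sum_{h:\,b_h=r_k}\gamma_h.$$

By (5), the last terms sum over $k$ to at most $10V$.

*(iii) Queries.* A query with conditional success probability $\pi>w_k$ has entropy at most $\pi(\ln(1/w_k)+1)$. All queries together therefore contribute at most the expected sum, over frozen items, of $\ln(1/w_k)+1$. Here $k$ is the level at which the item is frozen.

*(iv) The remainder.* The pair $(Z_\nu,G)$ determines $M\cap U$, and hence $M$. Applying (3) with $\gamma=q_e$ to each event $\{e\in G\}$ gives

$$H(M\mid Z_\nu)\le\mathbb E\sum_{e\in G}\ln(1/q_e)+V.$$

When these contributions are added, the threshold terms telescope. A frozen item contributes $\ln(1/w_0)+1$. A new item that is never frozen contributes $\ln(1/w_0)+\ln(w_\nu/q_e)$. By (8),

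$$H(M\mid X)\le\mathbb E\sum_{\text{new items}}\ln\frac1{w_0}+\mathbb E|G|\,\ln(A\rho N)+O(V\ln\ell). \tag{10}$$

We have $w_0=Aq_e/\sqrt{\gamma_h\gamma_{h'}}$, and the expected number of new items is at least $V/4$. Comparing (7) with (10) gives

$$\mathbb E|G|\,\ln(A\rho N)\ge\frac V4\ln A-c_0V\ln\ell,$$

where $c_0$ is an absolute constant that does not depend on $A$. Choose $A=\ell^{4c_0+4}$, so that the right side is at least $V$. Since $V\ge\mu$ and $s\le1/\mu$, we have $\ln(A\rho N)=O(\ell)$. This proves $\mathbb E|G|\ge V/(c_1\ell)$.

**Step 6: The sweep and its second moment.** Build a binary tree of depth $\nu$, and draw $Z_0$ at its root. At a vertex carrying $Z_k$, draw two conditionally independent copies of $Z_{k+1}$ for its children. At each leaf, draw $(M,G)$ given $Z_\nu$. The leaves, read from left to right, form the sweep. Each has the distribution of $(M,G)$, so (a) and the first inequality in (4) hold.

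Fix a leaf. Exactly $N2^{-k-1}$ other leaves have their last common ancestor with it at depth $k$. Each of them is conditionally independent of it given $Z_k$. By (9) and $\Pr(e\in G)\le q_e$,

$$\mathbb EN_e^2\le Nq_e\Big(1+\sum_{k<\nu}N2^{-k-1}\,\ell^2Aq_e\rho\,2^k\Big)\le Nq_e+N^2\ell^3A\rho\,q_e^2.$$

Divide by $N^2q_e$, sum over $U$, and use $\rho V\le4s\ell$. This gives the second inequality in (4).

**Step 7: Movement.** Let $M$ and $M'$ share $X$ and $Y_k$, and let them have $m$ and $m'$ segments. We claim that

$$d(M,M')\le2r_k\Lambda(m+m'). \tag{11}$$

Suppose first that $r_k\ge1$. Each unlisted segment has fewer than $r_k$ edges. The listed segments are paired by their hubs. Within a pair, the first nodes are within tree distance $r_k$ of each other, and so are the last nodes. The two paths therefore differ in at most $2r_k$ edges.

It follows that $M\triangle M'$ contains at most $r_k(m+m')$ edges of $\bar F$. It also contains at most $m+m'$ edges of $U\setminus M_0$. Every radio that moves is incident to an edge of $(M\triangle M')\setminus M_0$, and it pays at most $\Lambda$. This gives (11).

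Suppose now that $r_k<1$. All segments are listed, and their first and last nodes are determined. So $M$ and $M'$ have the same segments. A radio can then move only if, in both matchings, it uses the new item that follows the same segment. Its two links $e$ and $e'$ satisfy $|p_e-p_{e'}|<r_k$. By (1), it pays at most $2r_k\Lambda$. There are at most $m$ such radios, so (11) holds again.

Exactly $2^k$ pairs of consecutive leaves have their last common ancestor at depth $k$. Since $\mathbb Em\le V$, the expected movement of the sweep is at most

$$\sum_{k<\nu}2^k\cdot4r_k\Lambda V=4\nu\rho V\Lambda\le16\ell^2s\Lambda.$$

This completes the proof of Lemma 2. ∎

**Completion of the proof of Theorem 1.** Let $W_0$ be the set of links with $q_e>1/2$. There are at most $s$ of them. Let sweep $0$ hold a single assignment with marginals $q$ and mark its links in $W_0$. It has no movement, and it satisfies the second inequality in (4) on $W_0$.

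Let $U_1$ contain all other links. While $U_j$ is nonempty, let sweep $j$ be given by Lemma 2 for $U_j$. Let $W_j$ consist of the links of $U_j$ that this sweep marks with probability at least $q_e/(2c_1\ell)$. No link is marked with probability above $q_e$. So, by (4), $W_j$ carries at least a fraction $1/(2c_1\ell)$ of the weight of $U_j$. Put $U_{j+1}=U_j\setminus W_j$. The initial weight is at most $s$, and a nonempty set has weight at least $\mu$. The process therefore ends after $J=O(\ell^2)$ rounds.

Choose $j$ uniformly from $\{0,\dots,J\}$, run sweep $j$, and keep only its marks in $W_j$. Properties (a) and (b) follow. Every link has $g_e\ge q_e/(2c_1\ell(J+1))$, and hence

$$\sum_eq_e\,\mathbb E\Big[\Big(\frac{N_e}{Ng_e}\Big)^2\Big]\le O(\ell^6)\sum_e\frac{\mathbb E[(N_e/N)^2]}{q_e}\le O(\ell^6)\Big(\frac{sK}N+\ell^{c_2}s\Big).$$

Since $\ell\ge4$, absolute constants can be absorbed into the exponent $c$. This proves (c). ∎

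### B. Proof of Theorem 2

Let $q^{(b)}$ and $\hat L^{(b)}$ be the fractional assignment and the estimate in block $b$. Let $L_e^{(b)}=\sum_t(1-x_e(t))$ be the true loss of link $e$ in that block. Since $N\le T$, there are at most $2T/N$ blocks.

Condition on the earlier blocks. The throughputs are fixed in advance, so $\hat L^{(b)}$ has mean $L^{(b)}$. By Theorem 1(a), the expected loss of the played assignments is $\langle q^{(b)},L^{(b)}\rangle$. Also $0\le\hat L_e^{(b)}\le N_e/g_e$, so Theorem 1(c) gives

$$\mathbb E\sum_eq_e^{(b)}\big(\hat L_e^{(b)}\big)^2\le\ell^csN(N+K).$$

The standard bound for entropic mirror descent with nonnegative losses [12] states that, for every $q^\circ\in\mathcal Q_\mu$,

$$\sum_b\big\langle q^{(b)}-q^\circ,\hat L^{(b)}\big\rangle\le\frac1\eta\sum_eq_e^\circ\ln\frac{q^\circ_e}{q_e^{(1)}}+\frac\eta2\sum_b\sum_eq_e^{(b)}\big(\hat L_e^{(b)}\big)^2.$$

The first sum on the right is at most $s\ln K$. Let $M^*$ be a best assignment, and take $q^\circ_e=(1-1/T)\mathbb 1\{e\in M^*\}+\mu$. This point lies in $\mathcal Q_\mu$, and its total loss exceeds that of $M^*$ by at most $s$.

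The expected movement is at most $\ell^cs\Lambda$ within a block and at most $s\Lambda$ between blocks. Taking expectations and substituting $\eta$,

$$R(T)\le2s\sqrt{\ell^c\,T(N+K)\ln K}+s+2(\ell^c+1)\frac{s\Lambda T}N.$$

The choice of $N$ gives $\sqrt{TN}\le\sqrt T+\Lambda^{1/3}T^{2/3}$ and $\Lambda T/N\le2\Lambda^{1/3}T^{2/3}$. Finally, $\ell\le\log_2(8KT^2)$. ∎

### C. Proof of Theorem 3

We adapt the construction of [7]. Let $\mathcal K$ be the set of $K'$ separated channels, and put

$$s'=\min\{s,\lceil K'/8\rceil\},\qquad m=\lfloor\log_2T\rfloor+1,$$

$$\epsilon_0=\min\Big\{1,\max\big\{\sqrt{K'/T},\,(\lambda K'/T)^{1/3}\big\}\Big\},\qquad\epsilon=\frac{\epsilon_0}{200m}.$$

Let $t^-$ be obtained from $t$ by clearing its lowest nonzero binary digit. Independently for each radio $i\le s'$, draw $\chi_i$ uniformly from $\mathcal K$ and generate a walk

$$W_i(0)=0,\qquad W_i(t)=W_i(t^-)+\xi_i(t).$$

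The increments $\xi_i(t)$ are independent centered Gaussians with variance $\sigma^2=1/(1000m)$. For $j\in\mathcal K$, let $x_{ij}(t)$ be $\frac12+W_i(t)+\epsilon\mathbb 1\{j=\chi_i\}$, clipped to $[0,1]$. All other throughputs are zero.

*The benchmark.* Each $W_i(t)$ has variance at most $1/1000$. By Chebyshev's inequality, $|W_i(t)|\le1/4$ with probability at least $0.98$. Thus channel $\chi_i$ gives radio $i$ an expected total of at least $T/2+0.98\epsilon T$. By symmetry, every other channel in $\mathcal K$ gives it $T/2$.

Assign $\chi_i$ to radio $i$ whenever it differs from $\chi_1,\dots,\chi_{i-1}$. This has probability at least $7/8$. Assign unused channels of $\mathcal K$ to the remaining radios $i\le s'$, and complete the assignment arbitrarily. The expected benchmark is at least $s'(T/2+0.85\epsilon T)$.

*The policy.* Fix a radio $i\le s'$. Condition on the randomness of the policy and on the throughputs of all other radios. What remains is a deterministic policy for one radio.

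We may assume that this radio stays in $\mathcal K$. Whenever it would be outside, keep it on its last channel in $\mathcal K$, or initially on the first one it will visit (any one, if there is none). Then supply the known observation zero to the policy. This does not reduce throughput. By the triangle inequality, the original movement cost is at least $\lambda$ times the number of switches that remain.

If the radio spends $n_\chi$ slots on $\chi_i$ and switches $S$ times, its expected net throughput is at most $T/2+\mathbb E[\epsilon n_\chi-\lambda S]$. Let $Q=\min\{T,\lfloor\epsilon T/\lambda\rfloor\}$, with $Q=T$ if $\lambda=0$. Modify the policy so that it stops switching after $Q$ switches. Let $n'_\chi$ be the number of slots that the modified policy spends on $\chi_i$. Then $\epsilon n_\chi-\lambda S\le\epsilon n'_\chi$, because the two policies coincide if $S\le Q$, and the left side is negative otherwise.

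Give the modified policy the unclipped observations, and call its channels $a_1,\dots,a_T$. Let $a_0$ be a symbol outside $\mathcal K$. Let $P_j$ be the law of the observations when $\chi_i=j$, and let $P_0$ be their law when no channel has a bonus. By the chain rule for relative entropy,

$$\mathrm{KL}(P_0\|P_j)=\frac{\epsilon^2}{2\sigma^2}\,\mathbb E_0\big|\{t:\text{exactly one of }a_t,a_{t^-}\text{ equals }j\}\big|.$$

The intervals $(t^-,t]$ have at most $m$ different lengths, and intervals of equal length are disjoint. Hence at most $m(Q+1)$ slots satisfy $a_t\ne a_{t^-}$. The definitions give $\epsilon_0^2Q\le K'$, so

$$\sum_{j\in\mathcal K}\mathrm{KL}(P_0\|P_j)\le\frac{\epsilon^2m(Q+1)}{\sigma^2}=\frac{\epsilon_0^2(Q+1)}{40}\le\frac{K'}{20}.$$

The inequalities of Pinsker and Jensen now give

$$\mathbb En'_\chi\le T\big(1/K'+\sqrt{1/40}\big)\le0.66\,T.$$

Summing over the $s'$ radios, the expected regret is at least $0.19\,s'\epsilon T$. Some fixed throughput sequence has at least this regret, which proves the theorem. ∎
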